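# REPEATED SAMPLING WITHOUT ASSUMPTIONS ON THE HIDDEN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that sees one noisy measurement cannot do better than the Bayes Risk. Zhou and Lopresti showed that a vote over many measurements can, for two classes on a line whose hidden distributions satisfy certain conditions. In this paper, we remove those conditions, in any dimension and for any number of classes. Our main theorem determines exactly which continuous positive noise densities admit a single rule for combining samples that improves on the Bayes classifier and never harms it. Radially decreasing noise admits one if and only if its tails are exponential or heavier. The rule then beats the Bayes Risk in every problem where a sample is better than guessing. For logistic noise, averaging two samples is enough. For Gaussian noise no such rule exists, but a discounted vote beats the Bayes Risk in each of these problems once there are enough voters.

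## INTRODUCTION

A recognition system often has the chance to measure the same object several times. Its classifier, however, is usually built for one measurement. It is natural to ask whether the extra measurements can be put to use without redesigning the classifier, and without knowing the noise-free, or *hidden*, distributions of the classes.

Zhou and Lopresti [15] studied majority voting for two classes on a line, with one decision boundary and symmetric noise. Their main result (Theorems 2 and 4 of [15]) says that infinitely many voters improve on the Bayes classifier under two conditions. Each class must put more mass on every interval adjoining the boundary on the correct side than on the mirror image of that interval, and a further inequality must hold in the tails.

Later work has clarified when majority voting helps. Theisen et al. [12] proved that it does no harm under *competence*, a general form of the first condition. Liu [6] classified the ways in which the accuracy of a binary vote can depend on the number of voters. Pal and Sulam [9] analyzed the infinite vote of a Bayes classifier in the context of randomized smoothing. In all of these, whether the vote helps depends on the population being classified.

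The closest work on guarantees that are uniform over populations is by Han et al. [4]. They consider a binary predictor that is known only to beat chance on average over a finite set of questions. A procedure is then never worse than one query exactly when it multiplies all the mean responses, which lie in $[-1,1]$, by a common factor of at least one. For a threshold classifier with unrestricted hidden values, the mean responses approach $\pm1$, so no factor above one is available.

In this paper, we show that Bayes optimality of the classifier changes the answer. We prove the following.

- A discounted vote beats the Bayes Risk, with no condition on the hidden distributions beyond a sample being better than guessing (Theorem 1). For Gaussian noise, the number of voters must depend on the problem (Theorem 2).
- **Main result.** One rule serves all problems at once if and only if the noise density $f$ satisfies $f*\rho\le Cf$ for some probability measure $\rho\ne\delta_0$ (Theorems 3 and 4). Under a smoothness condition, $1+\epsilon$ samples suffice on average (Theorem 5).
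- The shift-invariant rules that never do harm are described exactly by a Lévy–Khintchine formula (Theorem 6).

We finish with a sharp bound for hidden values in a known range, and with examples. In particular, for Laplace noise the original majority vote needs neither condition of [15], and three voters suffice (Theorem 8).

## PRELIMINARIES

An object has a class $Y$, taken from a finite set, and a hidden feature vector $X\in\mathbb R^d$. Its samples are $\hat X_i=X+N_i$, where the $N_i$ are independent of each other and of $(X,Y)$. Throughout, they have a known density $f$ that is **continuous and everywhere positive**.

A *problem* is a law for $(X,Y)$ together with a Borel classifier $g$ that minimizes $\Pr(g(\hat X_1)\ne Y)$. This minimum is the Bayes Risk $P_e$. Guessing the most likely class has error $P_0=1-\max_j\Pr(Y=j)$. We call the problem *informative* if $P_e<P_0$. A *threshold problem* is the case treated in [15]: $d=1$, the classes are $A$ and $B$, and $g(z)=B$ exactly when $z>0$.

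The *net improvement* $\Delta$ of a system is $P_e$ minus its error rate. It is the average, under the priors, of the per-class improvements used in [15].

A *fusion rule* is a possibly randomized procedure that reads samples, stops almost surely for every hidden value, and returns a point $T\in\mathbb R^d$. The system then answers $g(T)$. The rule may depend on $f$ but not on the problem. Averaging is a fusion rule. So is taking the median, which in a threshold problem is the same as majority voting. We call a rule

- *safe* if $\Delta\ge0$ in every problem;
- *dominant* if it is safe and $\Delta>0$ in at least one problem;
- *strictly dominant* if it is safe and $\Delta>0$ in every informative problem.

Uninformative problems must be left out of the last definition, since there $g$ may be constant.

We write $K_x$ and $H_x$ for the laws of $\hat X_1$ and $T$ given $X=x$. The supremum norm is $\|\cdot\|$, and $\varphi$ denotes a characteristic function. We use two classical results.

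**Comparison of experiments** [2, 14]. Let $(Q_x)$ and $(K_x)$ be families of absolutely continuous laws on $\mathbb R^d$. Suppose that for every finitely supported prior on $x$, every finite set of actions and every utility, the best expected utility under $Q$ is at least that under $K$. Then there is a Markov kernel $G$ with $K_x=Q_xG$ for all $x$. If both are translation families, $G$ can be taken to be convolution with a probability measure (Boll's theorem; see [13]).

**Lévy exponents** [11, §§7–8]. A *Lévy exponent* is a continuous function $\Psi$ with $\Psi(0)=0$ such that, for every $s\ge0$, $e^{-s\Psi}$ is the characteristic function of a law $\rho_s$. As $s\to0$, the measures $\rho_s/s$ converge to the *Lévy measure* $\Pi$, when tested against bounded continuous functions that vanish near $0$. If laws with characteristic functions $e^{-\Psi_n}$ converge weakly and the $\Psi_n$ are Lévy exponents, then $\Psi_n$ converges pointwise to a Lévy exponent. On the line, the real Lévy exponents are the functions $a\xi^2+\int(1-\cos\xi t)\,\Pi(dt)$, with $a\ge0$ and $\int\min(1,t^2)\,\Pi(dt)<\infty$. The integral term is $o(\xi^2)$ at infinity.

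## AN APPROACH THAT IGNORES THE HIDDEN DISTRIBUTIONS

We know one thing about $g$: changing its input cannot lower its error, unless the change uses new data. In particular, the *shift penalty*

$$\ell(t)=\Pr\big(g(\hat X_1+t)\ne Y\big)-P_e$$

is nonnegative. It is also continuous, because translation is continuous in $L^1$.

Blurring the noise from $f$ to $f*\rho$ therefore raises the error by $\int\ell\,d\rho$. Our approach is to move in the opposite direction, as unsharp masking does for images. Suppose that $T-X$ is independent of the object and has density

$$h=(1+c)f-c\,(f*\rho),\qquad c>0. \tag{1}$$

The error of $g$ is linear in the noise density, so

$$\Delta=c\int\ell\,d\rho\ \ge 0. \tag{2}$$

Our first lemma tells us when this gain is positive. The second produces the required $T$ exactly.

**Lemma 1** *(a) In an informative problem, $\ell\not\equiv0$. (b) For each $t_0\ne0$ there is a problem with $\ell(t_0)>0$.*

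**Proof:** (a) Let $W$ be independent and uniform on $[-M,M]^d$. For fixed $z$, the total variation distance between $z+W$ and $W$ tends to zero as $M\to\infty$. Hence

$$P_e+E\ell(W)=\Pr(g(W)\ne Y)+o(1)\ge P_0+o(1).$$

(b) Put equally likely classes $A$ at $0$ and $B$ at $t_0$. Let $q(z)=f(z)-f(z-t_0)$, and let $g=A$ exactly on $\{q>0\}$. This set has positive measure, since $\int q=0$ and $f$ is not periodic.

If $\ell(t_0)=0$, then $g(\cdot+t_0)$ is also a Bayes classifier. Thus $q(z)>0$ implies $q(z+t_0)>0$ for almost every $z$. So $f(z+jt_0)$ increases in $j\ge0$ for all $z$ in some set of positive measure, which we may take to have diameter less than $|t_0|$. Integrating over its disjoint translates gives $\int f=\infty$, a contradiction. □

The next lemma is a tool adapted from known methods: the Bernoulli factory of Keane and O'Brien [5], and the estimation of a series by one random term, as in [10].

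**Lemma 2** *Let $\alpha(x,z)$ be continuous on $\mathbb R^{2d}$ and lie between two positive constants. There is a fusion rule whose output, given $X=x$, has density proportional to $\alpha(x,z)f(z-x)$.*

**Proof:** Rescale so that $\beta\le\alpha\le1-\beta$ with $\beta>0$. We draw a sample $z$, accept it with probability $\alpha(x,z)$, and otherwise start again. It remains to carry out the acceptance step without knowing $x$.

Put $v=(x,z)$. Pair each fresh sample of $x$ with $z$ plus simulated noise of density $f$. This gives independent noisy observations of $v$. Let $\tilde v_n$ be the coordinatewise median of the first $n$, minus the vector of noise medians. The law of $\tilde v_n-v$ does not depend on $v$, and $\tilde v_n\to v$ in probability. Choose increasing integers $n_l$ with

$$\Pr(|\tilde v_{n_l}-v|>1/l)\le\beta\,2^{-l-2},\qquad l\ge1.$$

Given a bounded continuous $r$ on $\mathbb R^{2d}$, define an estimator $U[r]$ as follows. Stop at the first $l$ for which $|r-r(\tilde v_{n_l})|\le\beta\|r\|/2$ on the closed ball of radius $1/l$ about $\tilde v_{n_l}$, and return $r(\tilde v_{n_l})$. By Borel–Cantelli and continuity, this stops almost surely. All the balls contain $v$ with probability at least $1-\beta/4$. Hence

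$$|U[r]|\le\|r\|,\qquad |E_vU[r]-r(v)|\le\beta\|r\|.$$

Moreover, $E_vU[r]$ is continuous in $v$. Indeed, each of $\|r\|\pm E_vU[r]$ is the sum over $l$ of the nonnegative continuous functions $E_v[\|r\|\pm U[r];\ \text{stop at }l]$, so both are lower semicontinuous.

We may therefore define $r_0=\alpha-\frac12$ and $r_{j+1}(v)=r_j(v)-E_vU[r_j]$. Then $\|r_j\|\le\beta^j\|r_0\|$ and $\sum_jE_vU[r_j]=r_0(v)$. Choose $j\ge0$ with probability $(1-\beta)\beta^j$, and set

$$U^*=\frac{U[r_j]}{(1-\beta)\beta^j}.$$

We have $E_vU^*=r_0(v)$ and $|U^*|\le(\frac12-\beta)/(1-\beta)\le\frac12$. Accept $z$ with probability $\frac12+U^*$. □

## ANALYSIS I – GAUSSIAN NOISE

This section presents two theorems that settle the Gaussian case, although each holds more widely.

Suppose there are $k$ classes. Classify $n$ samples, and let $s_j$ be the fraction of votes for class $j$. For $0<\theta<1/k$, the *discounted vote* answers $j$ with probability proportional to $\max(s_j-\theta,0)$. With $k=2$, $n=3$ and $\theta=1/3$, it is the majority vote. Subtracting a constant from counts is familiar from language modeling [8]. For two classes it approximates the common scaling of [4].

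**Theorem 1** *For every informative problem there are $\theta_0>0$ and $n_0$ such that the discounted vote satisfies*

$$\Delta\ge\theta\,(P_0-P_e)>0\qquad\text{for all }0<\theta\le\theta_0,\ n\ge n_0.$$

**Proof:** Let $L$ be the set of classes whose decision regions have positive Lebesgue measure. Since the problem is informative, $|L|\ge2$. Put $a_j=\min(s_j/\theta,1)$ and $a=\sum_ja_j\le k$. The vote answers $j$ with probability $(s_j-\theta a_j)/(1-\theta a)$. Since $Es_Y=1-P_e$,

$$\frac\Delta\theta=E\left[\frac{a\,s_Y-a_Y}{1-\theta a}\right].$$

Take any sequence with $n\to\infty$ and $\theta\to0$. Because $f>0$, the fraction $s_j$ almost surely has a positive limit for $j\in L$, and is zero for $j\notin L$. Thus $a_j\to\mathbf 1_{j\in L}$. By bounded convergence,

$$\Delta/\theta\to|L|(1-P_e)-\Pr(Y\in L)\ge|L|(P_0-P_e)\ge2(P_0-P_e).$$

As the sequence was arbitrary, the theorem follows. □

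A small fixed $\theta$ gives a gain that stays bounded away from zero as $n\to\infty$, but how small it must be depends on the problem. The choice $\theta=1/n$ needs no such knowledge, but its gain tends to zero. For Gaussian noise this compromise cannot be avoided.

In the next theorem, a *system* is any procedure that turns the samples, even infinitely many, into a label. It may use $f$ and the boundary, but not the law of $(X,Y)$.

**Theorem 2** *Let $d=1$, and let $f$ be symmetric and log-concave with $f(y)/f(y+1)$ unbounded for $y\ge0$, as is the case for a Gaussian. Suppose a sequence of systems has $\liminf\Delta_n\ge0$ in every informative threshold problem. Then $\Delta_n\to0$ in every threshold problem. In particular, a fixed system that helps in one threshold problem does harm in another.*

**Proof:** Let $F$ be the distribution function of the noise. At hidden value $x$, the Bayes classifier answers $B$ with probability $F(x)$. Write $F(x)+D_n(x)$ for the same probability under the $n$th system. Then

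$$\Delta_n=\int D_n\,d\nu,\qquad \nu(dx)=\Pr(X\in dx,Y=B)-\Pr(X\in dx,Y=A). \tag{3}$$

By concavity, the slope of $\log f$ tends to $-\infty$ at $+\infty$. Hence $(1-F(y))/f(y)\to0$ as $y\to\infty$.

For $x<x'$, put $A$ at $x$ and $B$ at $x'$, with priors proportional to $1/f(x)$ and $1/f(x')$. The posterior odds of $B$ at $z$ are

$$\frac{f(z-x')\,f(x)}{f(z-x)\,f(x')}.$$

They are nondecreasing in $z$, have limits $0$ and $\infty$, and equal $1$ at $z=0$. So this is an informative threshold problem, and

$$\liminf_n\left[\frac{D_n(x')}{f(x')}-\frac{D_n(x)}{f(x)}\right]\ge0.$$

Since $-F\le D_n\le1-F$, it follows that

$$\limsup_n\frac{D_n(x)}{f(x)}\le\frac{1-F(x')}{f(x')},\qquad \liminf_n\frac{D_n(x')}{f(x')}\ge-\frac{F(x)}{f(x)}.$$

Let $x'\to\infty$ in the first inequality and $x\to-\infty$ in the second. We get $D_n\to0$ pointwise, and bounded convergence in (3) completes the proof. □

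These two-point problems also explain why we measure overall error. A guarantee for each class separately would require $D(x)\le0\le D(x')$ for all $x<x'$, and hence $D\equiv0$.

## ANALYSIS II – GENERAL NOISE

In this section, we find all noise densities for which one fusion rule serves every problem. We begin with a consequence of safety.

**Lemma 3** *For a safe rule, every $H_x$ is absolutely continuous. For each $0<s\le1$ there is a Markov kernel $G_s$ such that*

$$K_x=\big((1-s)K_x+sH_x\big)G_s\qquad\text{for all }x.$$

*If $(H_x)$ is a translation family, $G_s$ can be taken to be a convolution.*

**Proof:** Let $Z$ be a Borel null set. Take $X\equiv x$, priors $2/3$ for $A$ and $1/3$ for $B$, and $g=B$ exactly on $Z$. This $g$ is a Bayes classifier, and $\Delta=-H_x(Z)/3$. So $H_x(Z)=0$.

Put $Q_x=(1-s)K_x+sH_x$. Consider a finitely supported prior $\pi$ and a utility $u(x,j)$, which we may assume positive. Define a classification problem by $\Pr(X=x,Y=j)\propto\pi(x)u(x,j)$. Accuracy in this problem is a fixed positive multiple of expected utility. Under $Q$, its Bayes classifier $g$ has error $P_e-s\Delta\le P_e$. Thus the best expected utility under $Q$ is at least that under $K$, and the comparison theorem applies. □

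**Theorem 3** *A dominant fusion rule exists if and only if there are a probability measure $\rho\ne\delta_0$ and a finite constant $C$ such that*

$$(f*\rho)(y)\le C f(y)\qquad\text{for all }y\in\mathbb R^d. \tag{4}$$

*If (4) holds for a $\rho$ of full support, a strictly dominant rule exists.*

**Proof:** We treat the two directions in turn.

*Part 1 – Sufficiency.* Replace $\rho$ by the normalization of $\sum_{j\ge1}2^{-j}\rho|_{\{|t|\le j\}}$. This preserves the support, and (4) still holds with a new constant $C\ge1$. The ratio $r=(f*\rho)/f$ is now a uniformly convergent series of continuous functions, so it is continuous.

Put $c=1/C$. The function $\alpha(x,z)=1+c-c\,r(z-x)$ lies in $[c,1+c]$. Lemma 2 gives a rule whose error density is (1), and by (2) it is safe.

The support of $\rho$ contains some $t_0\ne0$. By Lemma 1(b) and the continuity of $\ell$, the gain (2) is positive in some problem. If $\rho$ has full support, Lemma 1(a) shows that it is positive in every informative problem.

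*Part 2 – Necessity.* Take a dominant rule, and let $G=G_{1/2}$ be given by Lemma 3. Then $K_x=\frac12(K_x+H_x)G$, so

$$K_xG\le2K_x\qquad\text{for all }x. \tag{5}$$

Suppose that $G(z,\cdot)=\delta_z$ for almost every $z$. Absolute continuity would then give $H_x=K_x$ for all $x$, and $\Delta$ would always be zero. Hence the probability measure

$$\Lambda(dz,dw)=f(z)\,dz\,G(z,dw)$$

has positive mass off the diagonal.

By (5) with $x=0$, the second marginal of $\Lambda$ has a density $b$. Disintegrate $\Lambda$ as $b(w)\,dw\,\Gamma(w,dz)$. For each $x$, inequality (5) now reads

$$b(w)\int\frac{f(z-x)}{f(z)}\,\Gamma(w,dz)\le2f(w-x)\qquad\text{for almost every }w. \tag{6}$$

We can therefore fix one $w$ such that $b(w)>0$, $\Gamma(w,\cdot)\ne\delta_w$, and (6) holds for all $x\in\mathbb Q^d$.

Choose a compact set $S$ with $w\notin S$ and $\Gamma(w,S)>0$. Let $\rho$ be the normalized image of the finite measure $\mathbf 1_S(z)\,\Gamma(w,dz)/f(z)$ under $z\mapsto w-z$. Then $\rho\ne\delta_0$. By (6), there is a constant $C$ with

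$$(f*\rho)(w-x)\le Cf(w-x)\qquad\text{for all }x\in\mathbb Q^d.$$

Both sides are continuous in $x$, since $\rho$ has compact support. This proves (4). □

For radially decreasing noise, condition (4) is a statement about tails.

**Theorem 4** *Let $f(y)=f_0(|y|)$ with $f_0$ nonincreasing. The following are equivalent:*

1. *A dominant rule exists.*
2. *A strictly dominant rule exists.*
3. *$\sup_{u\ge0}f_0(u)/f_0(u+1)<\infty$.*

**Proof:** If the supremum is $M<\infty$, then $f(y-t)\le M^{|t|+1}f(y)$. So (4) holds with $\rho$ standard Gaussian, and 3 implies 2. Clearly 2 implies 1.

Assume 1, and take $\rho$ as in (4). Pick $t_0\ne0$ in its support, and put $a=|t_0|/2$. Evaluating (4) at $y=(u+a)t_0/|t_0|$, for $u\ge a$, gives

$$\rho\{t:|t-t_0|\le a\}\;f_0(u)\le Cf_0(u+a).$$

Iterating $\lceil1/a\rceil$ times bounds $f_0(u)/f_0(u+1)$ for $u\ge a$. Continuity bounds it on $[0,a]$. □

For symmetric log-concave noise on the line, Theorems 2 and 4 give a complete alternative. If condition 3 holds, one rule with a single call to $g$ beats the Bayes Risk in every informative problem. If it fails, no system of any kind can help in one threshold problem without doing harm in another.

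## PROPERTIES OF SAFE RULES

Lemma 2 guarantees only that sampling stops. We first show that smoothness makes the cost small, as it does for Bernoulli factories [7]. The hypothesis covers logistic, Cauchy and multivariate Student noise.

**Theorem 5** *Suppose $\log f$ has bounded continuous derivatives of orders one, two and three. For every $\epsilon>0$ there is a strictly dominant rule that uses at most $1+\epsilon$ samples on average, whatever the hidden value.*

**Proof:** Let $\rho$ be standard Gaussian. Since $\log f$ is Lipschitz, we may differentiate

$$r(y)=\frac{(f*\rho)(y)}{f(y)}=\int e^{\log f(y-t)-\log f(y)}\rho(dt)$$

under the integral. This shows that $r$ and its first three derivatives are bounded. We construct a bounded unbiased estimator of $r(z-x)$ with finite expected cost.

Let $\mathcal B_j$ be the Banach space of bounded continuous real functions with spectrum in the closed ball of radius $2^j$. Take a real Schwartz function $\chi$ whose Fourier transform equals $1$ near $0$ and vanishes outside the unit ball. Put $\chi_j=2^{jd}\chi(2^j\cdot)$. The moments of $\chi$ of positive order vanish, so Taylor's formula gives $\|r-r*\chi_j\|=O(8^{-j})$. Telescoping, we obtain

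$$r=\sum_{j\ge0}r_j,\qquad r_j\in\mathcal B_j,\qquad\|r_j\|=O(8^{-j}).$$

The marginal densities of the noise are bounded below near their medians. By Hoeffding's inequality, the recentered coordinatewise median $\tilde x_j$ of $O(4^j)$ fresh samples has an error $e_j=\tilde x_j-x$ with $\Pr(|e_j|>2^{-j-2})\le1/8$.

Define $S_j:\mathcal B_j\to\mathcal B_j$ by $S_jb(y)=E\,b(y-e_j)$. Bernstein's inequality, $|\nabla b|\le2^j\|b\|$ for $b\in\mathcal B_j$, gives

$$\|b-S_jb\|\le\left(\tfrac14+\tfrac28\right)\|b\|=\tfrac12\|b\|.$$

By the Neumann series, $r_j=S_jb_j$ for some $b_j$ with $\|b_j\|\le2\|r_j\|$.

Given a candidate sample $z$, choose $j$ with probability $p_j=7\cdot8^{-j-1}$, and put $U=b_j(z-\tilde x_j)/p_j$. Then $U$ is uniformly bounded, its mean is $r(z-x)$, and its expected cost is $O(\sum_jp_j4^j)<\infty$.

Accept $z$ with probability $(1+c-cU)/3$, where $c>0$ is small enough that this lies in $[0,1]$. Each round succeeds with probability $1/3$, and the accepted sample has error density (1). The rule is strictly dominant by (2) and Lemma 1(a). Its expected cost is finite and does not depend on $x$.

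Finally, run this rule with a small probability $p>0$, and otherwise return the first sample. This multiplies $\Delta$ by $p$, and the expected cost tends to $1$ as $p\to0$. □

Next, call a rule *shift-invariant* if $T-X$ has a density $h$ that does not depend on the hidden value. Means and medians are examples. The next theorem shows that, up to limits, (1) describes every safe rule of this kind. Its "if" part is a form of Kato's inequality for generators of positive semigroups [1].

**Theorem 6** *A shift-invariant rule is safe if and only if*

$$\varphi_h=(1+\Psi)\,\varphi_f \tag{7}$$

*for some Lévy exponent $\Psi$. In that case $\Delta\ge\int\ell\,d\Pi$, where $\Pi$ is the Lévy measure. If $\Pi$ has full support, the rule is strictly dominant.*

**Proof:** Assume (7), and let $\rho_s$ have characteristic function $e^{-s\Psi}$. Comparing Fourier transforms shows that

$$\frac{f-f*\rho_s}{s}=(h-f)*\frac1s\int_0^s\rho_u\,du.$$

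As $s\to0$, the right side tends to $h-f$ in $L^1$. The error of $g$ is a bounded linear functional of the noise density. Hence

$$\Delta=\lim_{s\to0}\frac1s\int\ell\,d\rho_s\ge0.$$

Multiply $\ell$ by continuous cutoffs that vanish near $0$ and increase to $1$ elsewhere. The convergence of $\rho_s/s$, followed by monotone convergence, gives $\Delta\ge\int\ell\,d\Pi$. The last assertion follows from Lemma 1(a).

Conversely, suppose the rule is safe. For $0<s\le1$, Lemma 3 gives a probability measure $\mu_s$ with $f=(f+s(h-f))*\mu_s$. The function $\Psi_s=(1-\varphi_{\mu_s})/s$ is the Lévy exponent of a compound Poisson law, and

$$\varphi_f\,\Psi_s=(\varphi_h-\varphi_f)(1-s\Psi_s). \tag{8}$$

Near the origin, $u=\varphi_h/\varphi_f-1$ is continuous, with $u(0)=0$ and $|u|\le\frac12$. There (8) gives $|\Psi_s|=|u/(1+su)|\le2|u|$. The characteristic functions $e^{-\Psi_s}$ are thus equicontinuous at $0$, so their laws are tight. Along some sequence $s\to0$, the functions $\Psi_s$ therefore converge pointwise to a Lévy exponent $\Psi$. Passing to the limit in (8) gives (7). □

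## BOUNDS ON Δ

The proof of Theorem 2 uses hidden values far from the boundary. Zhou and Lopresti also considered hidden distributions of bounded support, still under their first condition. When the range is known, that condition can be dropped even for Gaussian noise, and the gain has a sharp lower bound. For two classes, the mechanism is a linear amplification like that of [4].

**Theorem 7** *Let $\Omega\subset\mathbb R^d$ be compact with at least two points, and put*

$$\eta=\int\min_{x\in\Omega}f(z-x)\,dz\in(0,1).$$

*For every $0<c<\eta/(1-\eta)$, one fusion rule achieves $\Delta\ge c\,(P_0-P_e)$ in all problems with $X\in\Omega$. For symmetric unimodal noise on the line and $\Omega=[-a,a]$, no system achieves this with $c>\eta/(1-\eta)$.*

**Proof:** Let $m(z)=\min_{x\in\Omega}f(z-x)$, a continuous function. Apply Lemma 2 with

$$\alpha(x,z)=1+c-\frac c\eta\min\left\{1,\frac{m(z)}{f(z-x)}\right\}\ \ge\ 1+c-\frac c\eta>0.$$

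For $x\in\Omega$, the output density is $(1+c)f(z-x)-c\,m(z)/\eta$. A point drawn from $m/\eta$ is independent of $Y$, so $g$ misclassifies it with probability at least $P_0$. The system's error is therefore at most $(1+c)P_e-cP_0$.

For the last claim, $m(z)=f(|z|+a)$, so $\eta=2\Pr(N_1>a)$. Equally likely classes at $\pm a$ have $P_e=\eta/2$ and $P_0=1/2$. Hence $\Delta\le P_e=\frac{\eta}{1-\eta}(P_0-P_e)$. □

## WORKED EXAMPLES

In this section, we show that familiar rules with a few samples can already be safe. Zhou and Lopresti closed their paper by raising the comparison between voting and averaging. Theorem 6 gives an exact test for both.

**Logistic noise.** Let $F(y)=1/(1+e^{-y})$, so that $f=F(1-F)$ and $\varphi_f(\xi)=\pi\xi/\sinh\pi\xi$.

*The mean of two samples is strictly dominant.* Indeed,

$$\frac{\varphi_f(\xi/2)^2}{\varphi_f(\xi)}=\frac{\pi\xi}2\coth\frac{\pi\xi}2=1+\sum_{j\ge1}\frac{2\xi^2}{\xi^2+4j^2}=1+\int_{\mathbb R}\frac{1-\cos\xi t}{2\sinh^2t}\,dt.$$

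For the last step, the $j$th term equals $\int(1-\cos\xi t)\,2je^{-2j|t|}\,dt$. By Theorem 6, for any number of classes and any decision regions, every informative problem satisfies

$$\Delta\ge\int_{\mathbb R}\frac{\ell(t)}{2\sinh^2t}\,dt>0.$$

*The median of three samples is safe.* Its error density is $6F(1-F)f=f-f''$, an identity that goes back to George and Mudholkar [3]. So (7) holds with $\Psi=\xi^2$.

*The mean of three samples is not safe.* With $v=\pi\xi/3$, equation (7) would force

$$\Psi=\frac{4v^2}3-\left(1-\frac{v^2}{\sinh^2v}\right).$$

This lies strictly below its quadratic part for $v\ne0$, which is impossible for a real Lévy exponent. So averaging three samples is worse than using one in some problem, although averaging two never is.

**Laplace noise.** Here the original scheme of [15] works unchanged.

**Theorem 8** *Let $f(y)=\frac12e^{-|y|}$. For every $m\ge1$, the majority of $2m+1$ votes has $\Delta>0$ in every informative threshold problem.*

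**Proof:** The median of $2m+1$ noise values has density $f_m\propto[F(1-F)]^mf$. Let $F_m$ be its distribution function. The difference $D=F_m-F$ is bounded and odd, and its derivative is Lipschitz. So $\kappa=D-D''$ is bounded and odd. Since $f-f''=\delta_0$ as distributions, $D=f*\kappa$. By (3),

$$\Delta=\int\kappa(z)\,(f*\nu)(z)\,dz.$$

Bayes optimality gives $z\,(f*\nu)(z)\ge0$, and $f*\nu\not\equiv0$ because the problem is informative. It remains to prove that $\kappa(z)>0$ for $z>0$.

There $F-F''=1$, so $\kappa=-f_m'-(1-F_m)$. The function $e^zf_m(z)\propto[F(1-F)]^m$ has negative derivative, so $-f_m'>f_m$. Integrating this from $z$ to $\infty$ gives $f_m>1-F_m$. Hence $\kappa>0$. □

For instance, let $q(z)=z^3e^{-z^2}$. Let the prior-weighted hidden densities of $B$ and $A$ be the positive and negative parts of $q-q''$, scaled by a common constant. Then $f*\nu\propto q$, so this is an informative threshold problem. Near the boundary $q-q''\sim-6z$, so there each class lies entirely on the wrong side. The first condition of [15] and the competence condition of [12] both fail, yet every odd vote of three or more beats the Bayes Risk.

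## CONCLUSIONS

The guarantees for voting in [12, 15] rest on conditions on the hidden distributions. We have shown that, for a Bayes classifier, these can be replaced by one condition on the noise, and that this condition is necessary as well as sufficient. Gaussian noise fails it. Even so, a discounted vote eventually beats the Bayes Risk in every informative problem, and one fixed rule does so whenever the hidden range is known.

Our setting differs from that of [4] in what is known about the classifier. Beating chance is a single linear inequality, and it permits only a common scaling of the responses. Bayes optimality supplies an inequality for every shift of the input, and Theorem 6 describes the resulting family of shift-invariant rules.

Finally, our main theorem assumes a known, continuous, positive noise density shared by all classes. The gains can be small, and the general construction has no fixed cap on the number of samples. The logistic example shows that two samples are sometimes enough. We leave open which noise densities admit a dominant rule with a fixed sample size.
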